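# On the coefficient-free complexity of a modified regularized Newton method for unconstrained geometric programs with integer exponents

Claude

*Autonomous unpublished manuscript*

**MSC:** 65K05, 90C25, 90C60

**Keywords:** Geometric programming; Regularized Newton method; Global complexity; Cubic convergence

## Abstract

We study the minimization of $\sum_{i=1}^m c_i\exp(a_i^Tx)-b^Tx$, where the exponents $a_i\in\mathbb Z^n$ have norm at most $N$, and $c_i>0$ and $b$ are arbitrary real data. The Hessian may be singular, and the constant in the local error bound may be arbitrarily small. We show that two regularized Newton steps with one matrix produce a cutting plane of guaranteed depth. Without regularization, the two steps converge cubically in a neighbourhood of the solution set whose radius depends only on $n$ and $N$. In real arithmetic with $\exp$ and $\ln$, if a minimizer exists, we find a point within distance $\varepsilon$ of one in $\mathrm{poly}(m,n,\log N)+O((m+n)n^2\log\log(1/\varepsilon))$ operations, independently of $c$ and $b$. For log-partition functions with integer exponents, given by a second-order oracle, we obtain a bound that is doubly logarithmic in the accuracy and in the range of the coefficients, even when the finite infimum is not attained. For explicit rational data, we also show that a minimizer, if one exists, can be approximated in distance in polynomial time on a Turing machine.

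## 1. Introduction

This paper concerns the unconstrained geometric program

$$\min_{x\in\mathbb R^n}\ f(x)=\sum_{i=1}^m c_i e^{a_i^Tx}-b^Tx, \tag{1.1}$$

where $c_i>0$, $b\in\mathbb R^n$, $a_i\in\mathbb Z^n$ and $\|a_i\|\le N$. Here $n,N\ge2$ are integers and $\|\cdot\|$ is the Euclidean norm. We write $g$ for the gradient, $G$ for the Hessian and $X$ for the set of minimizers. The dual of (1.1) is the entropy problem

$$\min\ \sum_{i=1}^m y_i\Big(\ln\frac{y_i}{c_i}-1\Big)\quad\text{s.t.}\quad \sum_{i=1}^m y_ia_i=b,\quad y\ge0. \tag{1.2}$$

These problems include matrix and array scaling, entropic optimal transport with any number of marginals, and maximum likelihood estimation in log-linear models. With one more variable, (1.1) also covers the minimization of

$$F(x)=\ln\sum_{i=1}^m c_ie^{a_i^Tx}-b^Tx. \tag{1.3}$$

In frame scaling and in maximum entropy problems on spanning trees, $m$ is exponentially large, although $F$ and its derivatives are easy to evaluate.

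The Hessian of (1.1) is singular whenever the exponents do not span $\mathbb R^n$. The usual substitute for nonsingularity is the local error bound $\|g(x)\|\ge\gamma\,\mathrm{dist}(x,X)$. Under this condition, Li et al. [1] obtained quadratic convergence of a regularized Newton method. Zhou and Chen [2], following Fan [3], reached cubic convergence by solving a second linear system with the same matrix. Superlinear convergence under weaker growth conditions is studied in [4,5].

However, the neighbourhoods in these theorems shrink with the growth constant, which can be extremely small. For example, the minimizer of

$$e^{u}+4e^{-u}+e^{-qu}(e^{v}+e^{-v})$$

has $u>\ln 2$ and $v=0$. Hence $\gamma<2^{1-q}$, while the input has only $O(\log q)$ bits. A bound on the objective error must reach about $q$ binary digits before it locates $v$ within unit distance.

Global bounds for geometric programs have been obtained by interior-point methods [6] and, in the oracle setting, by the ellipsoid method [7,8]. Bounds independent of the coefficients are known for matrix scaling [9] and frame scaling [10]. All of these grow at least like $\log(1/\varepsilon)$, and they control the objective error or the residual. Newton methods based on local stability of the Hessian [11–13] have global linear rates, with a cost polynomial in the distance to the solution; see [14] for related lower bounds. Hochbaum and Shanthikumar [15] control the distance to a solution of a separable convex program, at a cost that grows like $\log(1/\varepsilon)$ and polynomially in the largest subdeterminant. Chubanov [16] treats general rational matrices when the objective is polynomially computable. The terms of (1.1), however, can be doubly exponentially small at a solution.

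We use the following variant of the steps of [2]:

$$(G_k+\lambda_kI)d_k=-g_k,\qquad (G_k+\lambda_kI)\hat d_k=-g(x_k+d_k)-\lambda_kd_k, \tag{1.4}$$

where $g_k=g(x_k)$ and $G_k=G(x_k)$. Because of the added term $\lambda_kd_k$, the sum $s_k=d_k+\hat d_k$ approximates one proximal step with an error of third order. A proximal step separates $x_k$ from $X$ with a margin of second order, so a short $s_k$ retains this margin. Thus the second linear solve, introduced in [2] to raise the local order, also yields a global bound.

Our aim is a global bound of order $\log\log(1/\varepsilon)$ in which $\gamma$ does not occur. An *operation* means an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\ln$ on real numbers. Throughout, $0<\varepsilon\le1/4$. We prove the following.

1. If $X\neq\emptyset$, a point with $\mathrm{dist}(x,X)\le\varepsilon$ can be found in
$$\mathrm{poly}(m,n,\log N)+O\big((m+n)n^2\log\log(1/\varepsilon)\big)$$
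operations, whatever $c$ and $b$ are. If (1.2) is feasible, the same work gives every entry of its solution to relative accuracy $\varepsilon$ (Theorem 5.1).
2. Let $b\in\mathrm{conv}\{a_i\}$, and let a bound $\beta\ge\sum_i c_i/\min_i c_i$ be known. Then $O(n^2(n\log N+\log\log(\beta/\varepsilon)))$ evaluations of $F,\nabla F,\nabla^2F$ give $F(x)\le\inf F+\varepsilon$, whatever $m$ is (Theorem 5.2).
3. For rational data with exponents written in binary and $X\ne\emptyset$, a point with $\mathrm{dist}(x,X)\le\varepsilon$ can be found in polynomial time on a Turing machine (Theorem 5.3).

The first result is an analogue, for unconstrained geometric programming, of Tardos's theorem on linear programming [17]. To our knowledge all three are new. They are complexity results, and we make no claim about floating-point performance.

Several ingredients are known. Lemma 3.1 is the weight-independent bound for least squares [18,19], which also underlies the method of Vavasis and Ye [20]. Lemma 3.2 is a Lipschitz condition of the type used by Deuflhard and Heindl [21]. Solodov and Svaiter [22] used separating hyperplanes obtained from regularized Newton steps. Lemmas 5.2 and 5.4 are proximity arguments in the spirit of [15], and Theorem 5.3 uses the rounding of Frank and Tardos [23].

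Section 2 states the method. Sections 3 and 4 analyse its global and local phases, and Section 5 derives the three results.

## 2. The algorithm

We describe the method for the larger class

$$f(x)=\sum_{i=1}^m\varphi_i(a_i^Tx)-b^Tx,\qquad \varphi_i''>0, \tag{2.1}$$

and suppose that $X\ne\emptyset$. Let $V=\mathrm{span}\{a_i\}$. The Hessian

$$G(x)=\sum_i w_i(x)a_ia_i^T,\qquad w_i(x)=\varphi_i''(a_i^Tx),$$

has range $V$. Since $g$ vanishes somewhere, $b\in V$, and so $g(x)\in V$ for all $x$. The function $f$ is invariant under translations by $V^\perp$. On $V$ it has a unique minimizer $x^*$ and is therefore coercive. Hence $X=x^*+V^\perp$.

Set

$$\chi=nN^{n-1},\qquad K=2N^2\chi, \tag{2.2}$$

so that $\log K=O(n\log N)$. A superscript $+$ denotes the pseudoinverse. When $\lambda_k=0$, we take the minimum norm solutions of (1.4).

In the global phase, $\lambda_k$ is chosen to give $d_k$ a prescribed length. The next lemma does this at a cost independent of the spectrum.

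**Lemma 2.1.** *Let $G$ be positive semidefinite, let $g$ lie in its range, and let $\|G^+g\|>\delta>0$. In $O(n^4)$ operations one can find $\lambda>0$ such that $d(\lambda)=-(G+\lambda I)^{-1}g$ satisfies*

$$\frac{\delta}{4n^2}\le\|d(\lambda)\|\le\delta. \tag{2.3}$$

**Proof.** By continuity, $\|d(\lambda^*)\|=\delta/(2n)$ for some $\lambda^*>0$. This number is a root of

$$U(\lambda)=\|\mathrm{adj}(G+\lambda I)g\|^2-\frac{\delta^2}{4n^2}\det(G+\lambda I)^2=\sum_{j=0}^{2n}U_j\lambda^j.$$

At $\lambda^*$ the terms sum to zero, so the two largest absolute values among them differ by a factor of at most $2n$. Hence $\lambda^*$ is within a factor $2n$ of one of the numbers $|U_l/U_j|^{1/(j-l)}$, where $j\ne l$ and $U_jU_l\neq0$.

Diagonalizing $G$ shows that $\|d(\lambda)\|/\|d(\lambda^*)\|$ lies between $1$ and $\lambda^*/\lambda$. Thus one of these $O(n^2)$ candidates satisfies (2.3). The two polynomials defining $U$ can be computed by interpolation in $O(n^4)$ operations. Each candidate is then tested in $O(n)$ operations. □

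We globalize the steps by means of the ellipsoids $E_k=\{z:(z-x_k)^TB_k^{-1}(z-x_k)\le1\}$.

**Algorithm 2.1** (*Two-Step Regularized Newton Method with Cuts*).

Step 1. Choose $x_1\in\mathbb R^n$ and $R\ge1$. Set $\delta=1/(96K^2R)$, $B_1=4R^2I$ and $k=1$.

Step 2. If $\|x_k-x_1\|>2R$, set $s_k=x_1-x_k$ and go to Step 4. Otherwise evaluate $g_k$ and $G_k$. If $\|G_k^+g_k\|\le1/(4K)$, go to Step 5.

Step 3. Find $\lambda_k>0$ satisfying (2.3) for $G_k$ and $g_k$. Solve (1.4) and set $s_k=d_k+\hat d_k$.

Step 4. Set $v_k=B_ks_k/\sqrt{s_k^TB_ks_k}$ and

$$x_{k+1}=x_k+\frac{v_k}{n+1},\qquad B_{k+1}=\frac{n^2}{n^2-1}\Big(B_k-\frac{2}{n+1}v_kv_k^T\Big).$$

Increase $k$ by one and return to Step 2.

Step 5. Solve (1.4) with $\lambda_k=0$ and set $x_{k+1}=x_k+d_k+\hat d_k$. Increase $k$ by one and repeat Step 5.

An iteration needs at most one Hessian, two gradients and $O(n^4)$ further operations. The method does not access the individual terms of (2.1).

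Step 4 is the standard ellipsoid update [24]. It satisfies

$$E_{k+1}\supseteq\{z\in E_k:s_k^T(z-x_k)\ge0\},\qquad \mathrm{vol}\,E_{k+1}\le e^{-1/(2n+2)}\,\mathrm{vol}\,E_k. \tag{2.4}$$

## 3. Global convergence

We now bound the number of iterations before Step 5, under the following hypothesis.

**Assumption 1.** The function $f$ has the form (2.1), with $a_i\in\mathbb Z^n$ and $\|a_i\|\le N$. Each $\varphi_i$ is three times continuously differentiable and $|\varphi_i'''|\le\varphi_i''$. The set $X$ is nonempty.

The condition on $\varphi_i$ is that of Bach [25]. It holds for $\varphi_i(t)=c_ie^t$ with any $c_i>0$.

**Lemma 3.1** (cf. [18,19]). *Let $\{a_i\}$ be a finite family in $\mathbb Z^n$ with $\|a_i\|\le N$. For all $w_i>0$, $r_i\in\mathbb R$ and $\lambda\ge0$,*

$$\Big\|\Big(\sum_iw_ia_ia_i^T+\lambda I\Big)^+\sum_iw_ir_ia_i\Big\|\le\chi\max_i|r_i|. \tag{3.1}$$

**Proof.** Let $h$ be the vector on the left, and first let $\lambda>0$. Append the coordinate vectors to the family, with weights $\lambda$ and with $r_i=0$. By Cramer's rule and the Cauchy–Binet formula,

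$$h=\frac{\sum_S\omega_SA_S^{-1}r_S}{\sum_S\omega_S},\qquad \omega_S=(\det A_S)^2\prod_{i\in S}w_i.$$

Here $S$ runs over the sets of $n$ indices for which the matrix $A_S$ with rows $a_i^T$ is nonsingular. We have $|\det A_S|\ge1$. By Hadamard's inequality, each column of $\mathrm{adj}\,A_S$ has norm at most $N^{n-1}$. Thus $\|A_S^{-1}r_S\|\le\chi\max_i|r_i|$, which proves (3.1).

The case $\lambda=0$ follows by letting $\lambda\downarrow0$, since $\sum_i w_ir_ia_i$ lies in the range of $\sum_i w_ia_ia_i^T$. □

**Lemma 3.2.** *Under Assumption 1, for all $x$, all $\lambda\ge0$ and all $\|h\|\le1/K$,*

$$\|(G(x)+\lambda I)^+(G(x+h)-G(x))\|\le K\|h\|. \tag{3.2}$$

**Proof.** The function $\ln\varphi_i''$ is 1-Lipschitz and $|a_i^Th|\le N\|h\|\le1$. Therefore $|w_i(x+h)/w_i(x)-1|\le2N\|h\|$. For any vector $v$ it follows that

$$(G(x+h)-G(x))v=\sum_iw_i(x)r_ia_i,\qquad |r_i|\le2N^2\|h\|\|v\|.$$

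Now apply Lemma 3.1. □

Fix $x$ and $\lambda\ge0$, and define $\Phi:V\to V$ by

$$\Phi(h)=h-(G(x)+\lambda I)^+\big(g(x+h)+\lambda h\big).$$

The steps (1.4) at $x$ satisfy $d=\Phi(0)$ and $s=d+\hat d=\Phi(d)$. On $V$ we have $\Phi'(h)=-(G(x)+\lambda I)^+(G(x+h)-G(x))$. Hence, for $h\in V$ with $\|h\|\le1/K$,

$$\|\Phi'(h)\|\le K\|h\|,\qquad \|\Phi(h)-d\|\le\tfrac12K\|h\|^2. \tag{3.3}$$

**Lemma 3.3.** *Under Assumption 1, if $\|d\|\le1/(4K)$, there is $p\in V$ with $g(x+p)+\lambda p=0$ and*

$$\tfrac12\|d\|\le\|p\|\le2\|d\|,\qquad \|s\|\le2\|d\|,\qquad \|s-p\|\le4K^2\|d\|^3. \tag{3.4}$$

**Proof.** Consider the ball $\|h\|\le2\|d\|$ in $V$. By (3.3), $\Phi$ has Lipschitz constant at most $2K\|d\|\le1/2$ there, and

$$\|\Phi(h)-d\|\le2K\|d\|^2\le\tfrac12\|d\|.$$

So $\Phi$ is a contraction of this ball into itself, and has a fixed point $p$. Since $g(x+p)+\lambda p\in V$, the fixed point equation says that this vector is zero. The displayed estimate gives the bounds on $\|p\|$ and $\|s\|$. Finally,

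$$\|s-p\|=\|\Phi(d)-\Phi(p)\|\le2K\|d\|\,\|d-p\|\le4K^2\|d\|^3.\qquad\square$$

A cut by the gradient can pass arbitrarily close to $X$ while $x_k$ is still far from $X$. The next lemma shows that the cuts of Algorithm 2.1 cannot.

**Lemma 3.4.** *Under Assumption 1, let $\bar x\in X$ satisfy $\|\bar x-x_1\|\le R$, and put $\rho=\delta/(64n^2)$. Whenever Step 4 is executed, $s_k\neq0$ and*

$$s_k^T(z-x_k)\ge0\quad\text{for all } z \text{ with } \|z-\bar x\|\le\rho. \tag{3.5}$$

**Proof.** Such points $z$ satisfy $\|z-x_1\|\le2R$. This gives the claim when $\|x_k-x_1\|>2R$.

Otherwise $\|\bar x-x_k\|\le3R$ and $\|G_k^+g_k\|>1/(4K)>\delta$, so Step 3 is well defined. Let $p$ be given by Lemma 3.3 for $x_k$ and $\lambda_k$. Convexity gives $g(x_k+p)^T(\bar x-x_k-p)\le0$. Since $g(x_k+p)=-\lambda_kp$ and $\lambda_k>0$,

$$p^T(\bar x-x_k)\ge\|p\|^2\ge\tfrac14\|d_k\|^2.$$

From (3.4) and $\|d_k\|\le\delta$ we obtain

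$$s_k^T(\bar x-x_k)\ge\tfrac14\|d_k\|^2-12K^2R\|d_k\|^3\ge\tfrac18\|d_k\|^2. \tag{3.6}$$

In particular $s_k\ne0$. By (2.3) we have $\rho\le\|d_k\|/16$, and so $\rho\|s_k\|\le\|d_k\|^2/8$. Together with (3.6), this proves (3.5). □

The second linear solve is used in (3.6). With $d_k$ in place of $s_k$, the error estimate would be of order $KR\|d_k\|^2$, which exceeds the margin for every step length.

**Theorem 3.1.** *Under Assumption 1, if $R\ge\mathrm{dist}(x_1,X)$, Algorithm 2.1 enters Step 5 at an index*

$$k_0=O\big(n^2(n\log N+\log R)\big),$$

*where the implied constant is absolute. Moreover, $\mathrm{dist}(x_{k_0},X)\le1/(2K)$.*

**Proof.** By Lemma 3.4 and (2.4), every $E_k$ contains a ball of radius $\rho$. Comparing volumes, the number of executions of Step 4 is at most

$$2n(n+1)\ln(2R/\rho)=2n(n+1)\ln(12288\,n^2K^2R^2).$$

The last assertion follows from the test in Step 2 and Lemma 3.3 with $\lambda=0$. □

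The test in Step 2 certifies the last assertion for any value of $R$. If no bound on the distance is known, one may try $R=K,K^2,K^4,\ldots$ and stop each trial after the above number of cuts. The total cost has the same order, with $R=\max\{1,\mathrm{dist}(x_1,X)\}$.

## 4. Local convergence

We next show that the neighbourhood reached in Theorem 3.1 is one of cubic convergence.

**Lemma 4.1.** *Under Assumption 1, let $\bar x$ be the projection of $x$ onto $X$, and suppose that $\|x-\bar x\|\le1/(2K)$. Let $s$ be the step at $x$ with $\lambda=0$. Then $\bar x$ is also the projection of $x+s$ onto $X$, and*

$$\|x+s-\bar x\|\le K^2\|x-\bar x\|^3. \tag{4.1}$$

**Proof.** The first statement holds because $s\in V$ and $X$ is a translate of $V^\perp$. The vector $p=\bar x-x\in V$ is a fixed point of $\Phi$. By (3.3),

$$\|d-p\|\le\tfrac12K\|p\|^2\le\tfrac14\|p\|.$$

The segment from $d$ to $p$ therefore lies in the ball of radius $\frac54\|p\|\le1/K$. Using (3.3) again,

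$$\|s-p\|=\|\Phi(d)-\Phi(p)\|\le\tfrac54K\|p\|\cdot\tfrac12K\|p\|^2\le K^2\|p\|^3.\qquad\square$$

Theorem 3.1 and induction on (4.1) give the following result.

**Theorem 4.1.** *Under Assumption 1, if $R\ge\mathrm{dist}(x_1,X)$, the iterates of Algorithm 2.1 converge cubically to a point $\bar x\in X$, and*

$$\|x_{k_0+j}-\bar x\|\le K^{-1}2^{-3^j},\qquad j\ge0.$$

*In particular, $\mathrm{dist}(x_k,X)\le\varepsilon/K$ after at most*

$$O\big(n^2(n\log N+\log R)\big)+\log_3\log_2(1/\varepsilon)$$

*iterations.*

## 5. Complexity of geometric programming

We return to (1.1), and write $\ell_i(x)=a_i^Tx+\ln c_i$. We first record how the solution depends on the coefficients.

**Lemma 5.1.** *Problem (1.1) has a minimizer if and only if $b=\sum_i y_ia_i$ for some $y>0$. In that case, its minimizer $x^*(c)\in V$ satisfies*

$$\|x^*(c)-x^*(c')\|\le\chi\max_i|\ln(c_i/c_i')| \tag{5.1}$$

*for all $c,c'>0$. In particular,*

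$$\|x^*(c)\|\le\chi\max_i|\ln(c_i/y_i)|. \tag{5.2}$$

**Proof.** At a minimizer, $y_i=e^{\ell_i(x)}$ has the required property. Conversely, given such a $y$, each function $c_ie^t-y_it$ is coercive, so $f$ is coercive on $V$.

Since $G$ is positive definite on $V$, the implicit function theorem shows that $x^*$ is a smooth function of $u=\ln c$. Along a path $u(t)$ we have $G\dot x^*=-\sum_i w_i\dot u_ia_i$. Lemma 3.1 gives $\|\dot x^*\|\le\chi\|\dot u\|_\infty$, which proves (5.1). Since $x^*(y)=0$, (5.2) follows. □

### 5.1. A bound independent of the coefficients

The data $c$ and $b$ enter Theorem 4.1 only through $R$. We remove this dependence by constructing a suitable starting point, with the help of the following theorem.

*A linear program with an integer constraint matrix, and with arbitrary real objective and right-hand side, can be solved in a number of operations polynomial in the dimensions and the encoding length of the matrix alone.*

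Solving includes deciding feasibility and boundedness, and finding primal and dual optimal solutions when they exist. The theorem is due to Tardos [17] for rational data; see [20,26] for real data.

Suppose that $X\neq\emptyset$. We fix the values of the $\ell_i$ one at a time. At a given stage we have an affine space

$$P=\{x:\ell_i(x)=t_i,\ i\in\mathcal I\},$$

where the vectors $a_i$, $i\in\mathcal I$, are linearly independent. Let $x_P$ be the unique minimizer of $f$ on $P$ that lies in $V$. Let $\pi$ be the orthogonal projection onto the direction space of $P$, and put $J=\{i:\pi a_i\ne0\}$. The terms with $i\notin J$ are constant on $P$. Optimality of $x_P$ means that

$$\sum_{i\in J}e^{\ell_i(x_P)}\pi a_i=\pi b. \tag{5.3}$$

The first lemma shows that an error in one fixed value has a bounded effect on the minimizer.

**Lemma 5.2.** *Let $j\in J$, $t\in\mathbb R$ and $P'=\{x\in P:\ell_j(x)=t\}$. Then*

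$$\|x_{P'}-x_P\|\le\chi\,|t-\ell_j(x_P)|.$$

**Proof.** Put $h=x_{P'}-x_P$, $\mathcal I'=\mathcal I\cup\{j\}$ and $r_i=a_i^Th$ for $i\in\mathcal I'$. Then $r_j=t-\ell_j(x_P)$, and the other $r_i$ vanish. The matrix $\bar G=\int_0^1G(x_P+\tau h)\,d\tau$ has the form $\sum_i\bar w_ia_ia_i^T$ with $\bar w_i>0$. Moreover,

$$\bar Gh=g(x_{P'})-g(x_P)\in\mathrm{span}\{a_i:i\in\mathcal I'\}.$$

Hence $h$ is the unique minimizer of $v^T\bar Gv$ over $v\in V$ subject to $a_i^Tv=r_i$, $i\in\mathcal I'$. It is therefore the limit, as $\omega\to\infty$, of the minimizers over $V$ of

$$\sum_{i=1}^m\bar w_i(a_i^Tv)^2+\omega\sum_{i\in\mathcal I'}(a_i^Tv-r_i)^2.$$

By Lemma 3.1, each of these has norm at most $\chi|r_j|$. □

The second lemma finds a value that can be fixed. Put $\Gamma=mN^n$.

**Lemma 5.3.** *If $J\ne\emptyset$, then in $\mathrm{poly}(m,n,\log N)$ operations one can find $j\in J$ and $t\in\mathbb R$ with*

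$$|\ell_j(x_P)-t|\le2m\Gamma^3.$$

**Proof.** By linear programming, compute

$$t_0=\inf_{x\in P}\max_{i\in J}\ell_i(x),\qquad t=\max\{t_0,\ln\|\pi b\|\},$$

where $\ln0=-\infty$. The number $t$ is finite. Indeed, if $\pi b=0$, then by (5.3) a positive combination of the $\ell_i$, $i\in J$, is constant on $P$, so $t_0>-\infty$.

Next solve

$$\max\{b^Tx:\ x\in P,\ \ell_i(x)\le t\ \text{ for } i\in J\}.$$

This program is feasible because $t\ge t_0$, and bounded because of (5.3). We obtain a solution $\hat x$ and multipliers $y^1\ge0$, supported on constraints tight at $\hat x$, with $\sum_{i\in J}y_i^1\pi a_i=\pi b$. By Carathéodory's reduction we may suppose that the vectors $\pi a_i$ with $y_i^1>0$ are linearly independent.

The integer vectors $a_i$ with $i\in\mathcal I$ or $y_i^1>0$ are then independent, and their Gram determinant is at least one. So each has distance at least $N^{1-n}$ from the span of the others. If $y_i^1>0$, the vector $\pi b-y_i^1a_i$ belongs to the span of the others. Consequently,

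$$y_i^1\le N^{n-1}\|\pi b\|\le N^{n-1}e^t.$$

We now define a vector $y$ in two cases.

Case (i). $t=\ln\|\pi b\|$. Set $y=y^1$. Then $e^t=\|\pi b\|\le mN\max_i y_i$.

Case (ii). $t=t_0>\ln\|\pi b\|$. The dual solution of the first linear program is a vector $y^0\ge0$ with $\sum_{i\in J}y_i^0=1$ and $\sum_{i\in J}y_i^0\ell_i\equiv t$ on $P$. Thus $\sum_{i\in J}y_i^0\pi a_i=0$, and $\ell_i(\hat x)=t$ whenever $y_i^0>0$. Set $y=y^1+e^ty^0$.

In both cases, let $j$ be the index of a largest entry of $y$. We have

$$\sum_{i\in J}y_i\pi a_i=\pi b,\qquad y_i>0\Rightarrow\ell_i(\hat x)=t,\qquad \Gamma^{-1}\le e^{-t}y_j\le\Gamma. \tag{5.4}$$

Put $z_i=\ell_i(x_P)-\ell_i(\hat x)$ and $\bar y_i=e^{-t}y_i$. By (5.4), the inequality $f(x_P)\le f(\hat x)$ gives

$$\sum_{i\in J}\big(e^{\ell_i(\hat x)-t}e^{z_i}-\bar y_iz_i\big)\le\sum_{i\in J}e^{\ell_i(\hat x)-t}\le m.$$

A term on the left with $\bar y_i=0$ is positive. A term with $\bar y_i>0$ equals $e^{z_i}-\bar y_iz_i$, which is at least $\bar y_i-\bar y_i\ln\bar y_i\ge-\Gamma^2$. Therefore

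$$e^{z_j}-\bar y_jz_j\le2m\Gamma^2.$$

If $z_j\le0$, this gives $|z_j|\le2m\Gamma^3$. If $z_j>0$, it gives $z_j^2/2-\Gamma z_j\le2m\Gamma^2$, and hence $z_j\le4m\Gamma\le2m\Gamma^3$. Since $z_j=\ell_j(x_P)-t$, the proof is complete. □

**Theorem 5.1.** *Let $a_i\in\mathbb Z^n$ with $\|a_i\|\le N$, $c_i>0$ and $b\in\mathbb R^n$ be given. In*

$$\mathrm{poly}(m,n,\log N)+O\big((m+n)n^2\log\log(1/\varepsilon)\big)$$

*operations, a bound independent of $c$ and $b$, one can do the following.*

(i) *Decide whether (1.1) has a minimizer and, if so, find $x$ with $\mathrm{dist}(x,X)\le\varepsilon$.*

(ii) *Decide whether (1.2) is feasible and, if so, find $y$ with $|y_i-y_i^*|\le\varepsilon y_i^*$ for every $i$, where $y^*$ solves (1.2).*

**Proof.** With at most $m+1$ linear programs we decide whether (1.2) is feasible and find the set $S$ of indices $i$ such that $y_i>0$ at some feasible point. By averaging feasible points and applying Lemma 5.1, we see that $X\ne\emptyset$ if and only if $S=\{1,\ldots,m\}$.

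(i) Start with $P=\mathbb R^n$, so that $x_P=x^*$. While $J\ne\emptyset$, apply Lemma 5.3 and add the equation $\ell_j(x)=t$ to $P$. Each stage moves $x_P$ by at most $2m\chi\Gamma^3$, by Lemma 5.2. After $\dim V\le n$ stages we have $P=x_P+V^\perp$. Any point $x_1\in P$ then satisfies

$$\mathrm{dist}(x_1,X)\le R:=2nm\chi\Gamma^3,\qquad \log R=O(n\log N+\log m).$$

Run Algorithm 2.1 from $x_1$ and apply Theorem 4.1. An execution of Step 5 costs $O((m+n)n^2)$ operations, including the evaluations.

(ii) We have $y_i^*=0$ for $i\notin S$. Delete these terms from (1.1). By Lemma 5.1 the remaining problem has a minimizer $\bar x$. The numbers $e^{\ell_i(\bar x)}$, $i\in S$, satisfy the optimality conditions of the reduced problem (1.2), so they equal $y_i^*$. The procedure in (i) gives a point $x$ within $\varepsilon/K$ of such a minimizer. Since $K\ge2N$, the values $y_i=e^{\ell_i(x)}$ for $i\in S$, and $y_i=0$ otherwise, have the required accuracy. □

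### 5.2. Functions given by an oracle

When the terms cannot be listed, we use (5.2) to bound $R$. The vector $b$ may now lie on the relative boundary of $\mathrm{conv}\{a_i\}$, in which case $F$ has no minimizer.

**Theorem 5.2.** *Let $F$ have the form (1.3), with $a_i\in\mathbb Z^n$, $\|a_i\|\le N$, $c_i>0$ and $b\in\mathrm{conv}\{a_i\}$. Suppose that $b$, $N$ and a number $\beta\ge\sum_i c_i/\min_i c_i$ are known. Then a point with $F(x)\le\inf F+\varepsilon$ can be found with*

$$O\big(n^2(n\log N+\log\log(\beta/\varepsilon))\big)$$

*evaluations of $F,\nabla F,\nabla^2F$, and $O(n^4)$ further operations per evaluation.*

**Proof.** Subtracting $F(0)$ from $F$, we may suppose that $\sum_i c_i=1$. Put $b_0=\sum_i c_ia_i=b+\nabla F(0)$. For $0<\theta<1$, let $b_\theta=(1-\theta)b+\theta b_0$ and

$$f_\theta(x,\xi)=\sum_ic_ie^{a_i^Tx+\xi}-b_\theta^Tx-\xi.$$

This function has the form (1.1), with exponents $(a_i,1)$. Its gradient and Hessian are obtained from one evaluation of $F,\nabla F,\nabla^2F$. Furthermore,

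$$\min_\xi f_\theta(x,\xi)=1+F(x)+\theta(b-b_0)^Tx. \tag{5.5}$$

Write $b=\sum_i y_i^0a_i$ with a probability vector $y^0$. The vector $y=(1-\theta)y^0+\theta c$ satisfies $\sum_i y_i(a_i,1)=(b_\theta,1)$ and $\theta\le y_i/c_i\le\beta$. By (5.2), $f_\theta$ has a minimizer $(x_\theta,\xi_\theta)$ of norm at most

$$R_\theta=\chi'\ln(\beta/\theta),\qquad \chi'=(n+1)(N+1)^n.$$

Since $\|b-b_0\|\le2N$, (5.5) gives

$$F(x_\theta)\le F(z)+2N\theta\|z-x_\theta\|\quad\text{for all } z.$$

Fixing $z$ and letting $\theta\downarrow0$ shows that $F(x_\theta)\to\inf F$. Taking $z=x_{\theta/2}$ gives

$$F(x_\theta)-F(x_{\theta/2})\le4N\chi'\theta\ln(2\beta/\theta)\le4N\chi'\sqrt{2\beta\theta}.$$

Summing over $\theta,\theta/2,\theta/4,\ldots$, we find that $F(x_\theta)-\inf F\le20N\chi'\sqrt{\beta\theta}$.

Choose $\theta=\beta^{-1}(\varepsilon/(40N\chi'))^2$, so that this bound equals $\varepsilon/2$. Two minimizers of $f_\theta$ differ by a vector orthogonal to all $(a_i,1)$, so they give the same value of $F$. Since $F$ is $2N$-Lipschitz, it suffices to come within $\varepsilon/(4N)$ of one of them. Apply Theorem 4.1 to $f_\theta$ from the origin, with $R=R_\theta$. The stated bound follows from $\log R_\theta=O(n\log N+\log\log(\beta/\varepsilon))$. □

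For example, let $u_1,\ldots,u_n$ be a spanning family of vectors. By the Cauchy–Binet formula, the frame scaling objective $\ln\det(\sum_j e^{x_j}u_ju_j^T)-b^Tx$ has the form (1.3) with exponents in $\{0,1\}^n$.

### 5.3. The bit model

On a Turing machine, the terms of (1.1) can be too far apart in size to be added exactly. We therefore replace the Newton cut by a cut that depends only on signs.

Put $\Delta=N^{n-1}$. Call two vectors *equivalent* if their inner products with $v$ have the same sign for every $v\in\mathbb Z^n$ with $\|v\|\le\Delta$. We use two published results.

(a) (Frank and Tardos [23]) Given a rational vector, one can compute in polynomial time an equivalent integer vector $\bar g$ with

$$\|\bar g\|_1\le\Lambda:=n2^{4n^3}(n\Delta+1)^{n(n+2)}.$$

(b) (The central-cut ellipsoid method [24, Section 3.2]) Let rational numbers $R',\nu>0$ be given. Suppose that each queried rational point $x_k$ is answered in polynomial time by a nonzero rational vector $\bar g_k$. In polynomial time, the method makes queries $x_1,\ldots,x_T$ such that

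$$\{z:\|z\|\le R',\ \bar g_k^T(z-x_k)\le0\ \text{ for all } k\le T\}$$

has volume at most $\nu$. The number $T$ is polynomial in $n$, $|\log R'|$ and $|\log\nu|$.

**Lemma 5.4.** *Suppose that $V=\mathbb R^n$ and that (1.1) has a minimizer $x^*$. If $\bar g\in\mathbb Z^n$ is equivalent to $g(x)$, then*

$$\bar g^T(x^*-x)\le-\|x^*-x\|/\Delta.$$

**Proof.** Consider the cone of vectors $v$ such that, for each $i$, the number $a_i^Tv$ is zero or has the sign of $a_i^T(x^*-x)$. It is a pointed polyhedral cone. By Cramer's rule and Hadamard's inequality, its extreme rays have integer generators of norm at most $\Delta$. Write $x^*-x=\sum_l\mu_lv_l$ with such generators $v_l$ and with $\mu_l\ge0$. Since $g(x^*)=0$,

$$g(x)^Tv_l=\sum_i\big(e^{\ell_i(x)}-e^{\ell_i(x^*)}\big)a_i^Tv_l<0.$$

Indeed, every term with $a_i^Tv_l\neq0$ is negative, and there is at least one such term. Hence the integer $\bar g^Tv_l$ is at most $-1$. It follows that

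$$\bar g^T(x^*-x)\le-\sum_l\mu_l\le-\|x^*-x\|/\Delta.\qquad\square$$

**Theorem 5.3.** *Let integer vectors $a_i$, rational numbers $c_i>0$, a rational vector $b$ and a rational $\varepsilon$ be given in binary. In polynomial time on a Turing machine, one can decide whether (1.1) has a minimizer and, if so, compute a rational $x$ with $\mathrm{dist}(x,X)\le\varepsilon$.*

**Proof.** Existence is decided by linear programming, using Lemma 5.1. Suppose that $X\neq\emptyset$, so that $f$ depends only on the numbers $a_i^Tx$. Choose a column basis of the matrix with rows $a_i^T$. For each coordinate $\xi$ outside this basis, add $e^{\xi}+e^{-\xi}$ to $f$. The new exponents span $\mathbb R^n$, and the new minimizer belongs to $X$. Thus we may suppose that $V=\mathbb R^n$. A positive rational solution of $\sum_i y_ia_i=b$, together with (5.2), gives an integer $R\ge\max\{1,\|x^*\|\}$ of polynomial length.

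Let $0<\eta<1$ be a rational number, to be chosen below. We answer a query $x$ as follows. Approximate each $c_ie^{a_i^Tx}$ by $\mu_i2^{e_i}$, with error at most $\eta/\chi$ in the logarithm. Here $\mu_i>0$ and $e_i$ are integers, and they can be computed in polynomial time. These approximations are the exact terms at $x$ of a problem with perturbed coefficients. By (5.1), its minimizer is within $\eta$ of $x^*$.

Let $q$ be a common denominator of $b$. The gradient $\tilde g$ of the perturbed problem at $x$ satisfies

$$q\tilde g=\sum_{i=0}^m2^{e_i}z_i,\qquad z_0=-qb,\quad e_0=0,\quad z_i=q\mu_ia_i\ \ (i\ge1).$$

Let $L$ be the least positive integer with $2^L>(m+1)\Delta\max_i\|z_i\|$. Sort the $e_i$, and split them into blocks at every gap of size at least $L$. For an integer vector $v$ with $\|v\|\le\Delta$, the contribution of a block to $q\tilde g^Tv$ is an integer multiple of $2^{e}$, where $e$ is the least exponent in that block. All lower blocks together contribute less than $2^e$ in absolute value. So the highest block with a nonzero contribution determines the sign.

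We may therefore shorten every gap between blocks to $L$, and shift the least exponent to zero. The result is an integer vector of polynomial length that is equivalent to $\tilde g$. Apply (a) to it and return $\bar g$.

By Lemma 5.4 for the perturbed problem, the point $z=x^*$ satisfies, at every query $x_k$,

$$\bar g_k^T(z-x_k)+\|z-x_k\|_\infty/\Delta\le2\Lambda\eta. \tag{5.6}$$

If some $\bar g_k=0$, then $\|x_k-x^*\|_\infty\le2\Lambda\Delta\eta$, and we output $x_k$. Otherwise we complete the method in (b), with $R'=n(R+1)$ and $\nu=\eta^n$. Let $Z$ be the set of $z\in[-R,R]^n$ that satisfy (5.6) for all $k\le T$. This is a rational polytope with polynomially many inequalities, and it contains $x^*$. We output a point of $Z$ found by linear programming.

It remains to bound the diameter of $Z$. Suppose that some $z\in Z$ has $\|z-x_k\|_\infty\ge3\Lambda\Delta\eta$ for all $k$. Then $\bar g_k^T(z-x_k)\le-\Lambda\eta$ for all $k$. Hence the cube $z+[-\eta,\eta]^n$ satisfies all the cuts, which contradicts the volume bound in (b).

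So $Z$ is covered by $T$ cubes of side $6\Lambda\Delta\eta$. Since $Z$ is convex, its Euclidean diameter is at most $6nT\Lambda\Delta\eta$. The number $T$ grows only polynomially in $\log(1/\eta)$, and $\Lambda$ and $\Delta$ do not depend on $\eta$. We can therefore choose $\eta$ of polynomial length with $6nT\Lambda\Delta\eta\le\varepsilon$. □
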